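# Local Convex Coordinates for Convex Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burke and Ferris proved quadratic convergence of the Gauss–Newton method for minimizing $f=h\circ F$ when the convex function $h$ has a set $C$ of weak sharp minima and the solution is a regular point of the inclusion $F(x)\in C$. We ask whether such a problem is convex in suitable local coordinates, assuming that $h$ is finite–valued and $F'$ is locally Lipschitz. Regularity alone yields coordinates in which $f-\min h$ is a convex function divided by a concave quadratic. If also $C$ is a set of weak sharp minima, and $h$ varies parallel to $C$ by $O(t^{1+\beta})$ at distance $t$ from $\operatorname{ri}C$, then $f$ itself is convex in coordinates of class $C^{1,\beta}$. Every semialgebraic $h$ meets this variation condition for some $\beta\in(0,1]$. When the derivative of $h$ normal to $C$ has finitely many linear symmetries, the condition is also necessary for the conclusion to hold for all regular $F$. In particular, some sharp regular problems are convex in no coordinates having a Hölder continuous derivative. At a strongly unique minimizer, convex coordinates of class $C^{1,1}$ always exist.

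## 1 Introduction

Morse's lemma turns a smooth function into a sum of squares near a nondegenerate minimizer. For nonlinear least squares the new coordinates are easy to name. If $F(\bar x)=0$ and $F'(\bar x)$ is surjective, the components of $F$ may be taken as some of the coordinates, and $\frac12\|F\|^2$ becomes a convex quadratic. Thus this classical setting for the Gauss–Newton method is a convex problem in disguise.

We study the corresponding question for the convex composite problem
$$\min_x f(x):=h(F(x)), \tag{$\mathcal P$}$$
where, throughout, $h:\mathbb R^m\to\mathbb R$ is convex and $F:\mathbb R^n\to\mathbb R^m$ has a locally Lipschitz derivative. Burke and Ferris [4] established local quadratic convergence of the Gauss–Newton method for $\mathcal P$ under two assumptions: $C:=\arg\min h$ is a set of *weak sharp minima*, and $\bar x$ is a *regular point* of the inclusion
$$F(x)\in C. \tag{1}$$
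The solutions need not be isolated, in contrast to Womersley's theory of strongly unique minimizers [14]. Later work relaxed the assumptions needed for convergence [9, 10]. Our question concerns the assumptions themselves:

> *Do they force $f\circ\Phi$ to be convex for some local diffeomorphism $\Phi$?*

The classical arguments do not apply. Regularity allows $m>n$, so the components of $F$ cannot serve as coordinates. Moreover, the level sets of $f$ have corners, which no diffeomorphism removes.

The answer depends on a third property of $h$, which plays no role in the convergence theorem. We call it $\beta$*–flatness*. It says that at distance $t$ from $\operatorname{ri}C$, moving parallel to $C$ changes $h$ by $O(t^{1+\beta})$. The two assumptions together with $\beta$–flatness give convex coordinates of class $C^{1,\beta}$ (Theorem 4.4). This covers every semialgebraic $h$, for some $\beta>0$. The values of $f$ are left unchanged, and $\Phi$ is a diffeomorphism on the solution set as well as off it. Under a finiteness condition on the symmetries of $h$ normal to $C$, $\beta$–flatness is exactly what is needed (Theorem 5.1). We do not know whether coordinates that are merely $C^1$ exist for every $h$ with weak sharp minima.

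Several earlier results are related. Robinson [12] identified a feasible set locally with a convex set under nondegeneracy, which is stronger than regularity. Under the Mangasarian–Fromovitz condition, Guddat, Jongen and Rückmann [6] showed that the feasible set is a Lipschitz manifold with boundary. Closest to Section 3 is the work of Lewis, Nicolae and Tian [8], who prove for $C^1$ data that nearby solutions of a regular inclusion are joined by almost straight smooth feasible paths. Like them, we straighten the implicit equations and then bend in a strictly feasible direction. With a Lipschitz Jacobian we obtain actual convexity, simultaneously for all level sets.

For functions, Jongen and Pallaschke [7] give normal forms up to homeomorphism at nondegenerate critical points of continuous selections. Boumal, Criscitiello and Rebjock [2] give global normal forms for smooth Polyak–Łojasiewicz functions. Convexity after a change of variables is the hypothesis of the complexity theory in [5]. None of these results provides convex coordinates for a nonsmooth $f$ at a degenerate solution.

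Section 2 contains the definitions and a test for convexity. Section 3 shows what regularity gives by itself. The main theorem is proved in Section 4 and its converse in Section 5. Strongly unique minimizers are treated in Section 6.

Our notation follows [4, 13]. All norms are Euclidean. The support function of a set $P$ is $\psi_P^*$, and the normal cone to $C$ at $y$ is $N_C(y)$. *Local coordinates at* $\bar x$ means a $C^1$ diffeomorphism $\Phi$ of an open ball about the origin onto a neighborhood of $\bar x$, with $\Phi(0)=\bar x$. They are of class $C^{1,\beta}$ if $\Phi'$ is Hölder continuous with exponent $\beta$. They are *as smooth as* $F$ if they are $C^{1,1}$, and are $C^r$ $(2\le r\le\infty)$ or analytic whenever $F$ is. We say that $f$ is convex in the coordinates $\Phi$ if $f\circ\Phi$ is convex.

## 2 The Basic Conditions

Except in Section 6, we assume that $C\ne\emptyset$ and write $h_{min}:=\min h$. The two conditions of [4] are as follows.

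**Definition 2.1** *The set $C$ is a set of* weak sharp minima *if, for some $\alpha>0$,*
$$h(y)\ge h_{min}+\alpha\operatorname{dist}(y\mid C)\quad\text{for all }y.$$
*A point $\bar x$ is a* regular point *of (1) if $F(\bar x)\in C$ and $\ker F'(\bar x)^T\cap N_C(F(\bar x))=\{0\}$.*

Let $V$ be the subspace parallel to $\operatorname{aff}C$ and let $W:=V^\perp$. We split vectors as $\lambda=\lambda_W+\lambda_V$, and reserve $p$ for elements of $W$ and $q$ for elements of $V$.

By the subgradient inequality, the set $P:=W\cap\partial h(y)$ is the same for all $y\in C$. If $c\in\operatorname{ri}C$, then $\partial h(c)\subset N_C(c)=W$, so $P=\partial h(c)$. Hence the *normal derivative*
$$N(p):=\psi_P^*(p)=h'(c;p)$$
does not depend on $c\in\operatorname{ri}C$, and
$$h(y+p+q)\ge h_{min}+N(p)\quad\text{for all }y\in C,\ p\in W,\ q\in V. \tag{2}$$
If $C$ is a set of weak sharp minima, then $N(p)\ge\alpha\|p\|$, so the origin is interior to $P$ relative to $W$.

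**Definition 2.2** *Let $0<\beta\le1$. The function $h$ is $\beta$*–flat *if for each $c\in\operatorname{ri}C$ there are $\epsilon>0$ and $L_0\ge0$ such that*
$$h(c+p+q)\le h(c+p)+L_0\|p\|^{1+\beta}\quad\text{whenever }\|p\|,\|q\|\le\epsilon. \tag{3}$$
*It is* flat *if one can always take $L_0=0$.*

The condition holds for the outer functions in common use.

**Proposition 2.3**

*(i) The function $h$ is flat if it is polyhedral, if it is the distance function of $C$, if $C$ is a singleton, or if $\operatorname{int}C\neq\emptyset$.*

*(ii) If $h$ is piecewise linear–quadratic, then it is $1$–flat.*

*(iii) If $h$ is semialgebraic, then it is $\beta$–flat for some $\beta\in(0,1]$.*

**Proof** In the first two cases of (i), $h(c+p+q)=h_{min}+N(p)$ for small $p$ and $q$. In the last two, $V=\{0\}$ or $W=\{0\}$.

For the rest, fix $c_0\in\operatorname{ri}C$. We claim that $h$ is $\beta$–flat provided that
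$$h(c_0+p)\le h_{min}+N(p)+O(\|p\|^{1+\beta}). \tag{4}$$
Given $c\in\operatorname{ri}C$, there is $t\in(0,1)$ such that $c+q\in tc_0+(1-t)C$ for all small $q$. Convexity, (4) and (2) give
$$h(c+p+q)\le t\,h(c_0+p/t)+(1-t)h_{min}\le h(c+p)+O(\|p\|^{1+\beta}),$$
which proves the claim.

In case (ii), (4) holds with $\beta=1$. In case (iii), we may assume $W\ne\{0\}$. The function
$$t\mapsto\max_{p\in W,\ \|p\|=1}\big[t^{-1}(h(c_0+tp)-h_{min})-N(p)\big]$$
is semialgebraic, and it tends to zero as $t\downarrow0$ by Dini's theorem. By the Łojasiewicz inequality [1, Section 2.6], it is $O(t^\beta)$ for some $\beta>0$. □

Our coordinates will fail to be twice differentiable on a subspace, so we need a test for convexity that allows this.

**Lemma 2.4** *Let $\Phi$ be $C^1$ on an open ball $O\subset\mathbb R^n$ and $C^2$ off a proper subspace $E$. Suppose that for each $x\in O\setminus E$ there are $\lambda\in\partial h(F(\Phi(x)))$ and a Lipschitz constant $\Lambda$ for $F'(\cdot)^T\lambda$ near $\Phi(x)$ such that*
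$$\langle\lambda,F'(\Phi(x))\Phi''(x)[w,w]\rangle-\Lambda\|\Phi'(x)w\|^2\ge0\quad\text{for all }w. \tag{5}$$
*Then $g:=f\circ\Phi$ is convex on $O$.*

**Proof** For $x\notin E$, the subgradient inequality and Taylor's theorem show that
$$\liminf_{t\to0}\,t^{-2}\big[g(x+tw)+g(x-tw)-2g(x)\big]$$
is at least the left side of (5). Hence, on a segment missing $E$, the sum of $g$, $\varepsilon\|\cdot\|^2$ and any affine function has no interior maximum when $\varepsilon>0$. So $g$ is convex on such segments.

A segment not contained in $E$ meets $E$ in at most one point $x$. There $g'(x;w)+g'(x;-w)\ge0$, because $g$ is a convex function of a $C^1$ map. The two convex pieces therefore join to a convex function. Segments in $E$ are handled by continuity. □

## 3 Regularity

This section does not use weak sharpness. We first straighten the equations implicit in (1).

**Lemma 3.1** *Let $\bar x$ be a regular point of (1), and translate so that $F(\bar x)=0$. There are local coordinates $x=(p,z)\in W\times Z$ at $\bar x$, as smooth as $F$, in which*
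$$F(p,z)=p+G(p,z)\quad\text{with }G(p,z)\in V. \tag{6}$$
*Moreover, there is $e\in Z$ such that $c:=G_z(0)e\in\operatorname{ri}C$.*

**Proof** Let $A:=F'(\bar x)$. Since $W\subset N_C(0)$, regularity shows that $d\mapsto(Ad)_W$ is onto $W$. Let $Z$ be its kernel. Take $p=F(x)_W$, and let $z$ be the projection of $x-\bar x$ onto $Z$. The inverse function theorem gives (6).

If $\operatorname{im}A$ missed $\operatorname{ri}C$, separation [13, Theorem 11.3] would give a nonzero element of $\ker A^T\cap N_C(0)$. So some $c\in\operatorname{ri}C$ lies in $\operatorname{im}A$. As $c\in V$, its preimage in the coordinates (6) has the form $(0,e)$. □

Regularity turns out to be the exact first–order condition under which all convex relaxations of (1) can be made convex at once.

**Theorem 3.2** *Let $F(\bar x)\in C$.*

*(i) If $\bar x$ is regular, there are local coordinates $\Phi$ at $\bar x$, as smooth as $F$, and a function $\theta(x)=1-K\|x\|^2$, with $K>0$ and $\theta>0$ on the domain of $\Phi$, such that*
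$$\theta\cdot(\varphi\circ F\circ\Phi)$$
*is convex for every convex $\varphi:\mathbb R^m\to\mathbb R$ that is nonpositive on $C$. In particular, $(F\circ\Phi)^{-1}(D)$ is convex for every closed convex set $D\supset C$.*

*(ii) If $\bar x$ is not regular, there are a $C^\infty$ map $\tilde F$, with the same value and derivative as $F$ at $\bar x$, and a half space $D\supset C$, such that $\tilde F^{-1}(D)$ is convex in no local coordinates at $\bar x$.*

**Proof** (i) Work in the coordinates of Lemma 3.1 and put $\hat e:=(0,e)$. Write $F(x)=Ax+R(x)$. Then $A\hat e=c$, the map $R$ takes values in $V$, $R(0)=0$, $R'(0)=0$, and $R'$ has a Lipschitz constant $L$ near the origin. Choose $\epsilon>0$ so that $c+q\in C$ for $\|q\|\le\epsilon$, and set
$$K:=\frac{L+1}{2\epsilon},\qquad \Phi(x):=\frac{x-K\|x\|^2\hat e}{\theta(x)},\qquad \tilde R:=\theta\cdot(R\circ\Phi).$$
Then $\Phi'(0)=I$. By the product rule, $\tilde R'$ has Lipschitz constant $L+O(\delta)$ on the ball of radius $\delta$. We restrict to a ball on which this constant is at most $L+1$.

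Let $\ell(y)=\langle\lambda,y\rangle-s$ be nonpositive on $C$, so that $s-\langle\lambda,c\rangle\ge\epsilon\|\lambda_V\|$. We have
$$\theta(x)\,\ell(F(\Phi(x)))=\langle\lambda,Ax\rangle-s+K(s-\langle\lambda,c\rangle)\|x\|^2+\langle\lambda_V,\tilde R(x)\rangle .$$
The coefficient of $\|x\|^2$ is at least $\frac12(L+1)\|\lambda_V\|$, so this function is convex. Since $\varphi$ is a supremum of such functions $\ell$, the first assertion follows. For the second, take $\varphi=\operatorname{dist}(\cdot\mid D)$.

(ii) Take $0\ne\lambda\in\ker F'(\bar x)^T\cap N_C(F(\bar x))$ and $\zeta(t):=\exp(-1/t^2)\sin(1/t)$, with $\zeta(0):=0$. Put
$$\tilde F(x):=F(\bar x)+F'(\bar x)(x-\bar x)+\zeta(x_1-\bar x_1)\lambda,\qquad D:=\{y\mid\langle\lambda,y-F(\bar x)\rangle\le0\}.$$
Then $\tilde F^{-1}(D)=\{x\mid\zeta(x_1-\bar x_1)\le0\}$, which meets every neighborhood of $\bar x$ in a disconnected set. □

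**Corollary 3.3** *At a regular point there are local coordinates $\Phi$, as smooth as $F$, such that $f\circ\Phi$ has convex level sets and, for each $r>1$, the function $(f\circ\Phi-h_{min})^r$ is convex near the origin.*

**Proof** The level sets are convex by Theorem 3.2(i). The function $g:=\theta\cdot(f\circ\Phi-h_{min})$ is convex and nonnegative, and $\vartheta:=\theta^{r/(r-1)}$ is concave near the origin. The function in question is $g^r/\vartheta^{r-1}$. It is convex because $a^r/b^{r-1}$ is jointly convex for $a\ge0$, $b>0$, nondecreasing in $a$, and nonincreasing in $b$. □

The question of the introduction is the limiting case $r=1$.

## 4 Convex Coordinates

The tool for this case is a vector field that is smooth off the origin and yet adds convexity to every linear piece of a nonsmooth sublinear function. The proof is given in the Appendix.

**Lemma 4.1** *Let $W\neq\{0\}$ be a Euclidean space, let $P\subset W$ be compact and convex with $0\in\operatorname{int}P$, let $N:=\psi^*_P$, and let $0<\beta\le1$. There are a positively homogeneous function $M$, positive and $C^\infty$ on $W\setminus\{0\}$, a number $\sigma>0$, and an open set*
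$$\mathcal O\supset\{(u,v)\mid\|u\|=1,\ v\in\partial N(u)\}$$
*with the following property. If $p\ne0$ and $(p/\|p\|,v)\in\mathcal O$, then the map $U(p):=M(p)^\beta p$ satisfies*
$$\langle v,U(p)\rangle\ge\sigma\|p\|^{1+\beta},\qquad\langle v,U''(p)[a,a]\rangle\ge\sigma\|p\|^{\beta-1}\|a\|^2\quad\text{for all }a\in W. \tag{7}$$

Note that $U$ is of class $C^{1,\beta}$, since it is homogeneous of degree $1+\beta$ and smooth off the origin.

We next locate the subgradients of $h$ near $F(\bar x)=0$. Part (i) below rests on flatness and part (ii) on weak sharpness.

**Lemma 4.2** *Suppose that $0\in C$.*

*(i) Let (3) hold at $c\in\operatorname{ri}C$, and put $L_1:=L_0(2+\|c\|/\epsilon)$. If $\|p\|\le\epsilon$, $\|q\|\le\epsilon/2$ and $\lambda\in\partial h(p+q)$, then*
$$-\langle\lambda_V,c\rangle\ge\tfrac\epsilon2\|\lambda_V\|-L_1\|p\|^{1+\beta}. \tag{8}$$

*(ii) Let $C$ be a set of weak sharp minima, let $W\ne\{0\}$, and let $\mathcal O$ be given by Lemma 4.1 for the set $P$ of Section 2. There is $\delta>0$ such that $(p/\|p\|,\lambda_W)\in\mathcal O$ whenever $p\ne0$, $\|p+q\|\le\delta$, $\lambda\in\partial h(p+q)$ and $\|\lambda_V\|\le\delta$.*

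**Proof** (i) Put $\eta:=L_0\|p\|^{1+\beta}$ and let $\varphi:=h(p+\cdot)$ on $V$. By (3), the subgradients of $\varphi$ at $c$ have norm at most $\eta/\epsilon$. Hence $\varphi(q)\ge\varphi(c)-\eta(1+\|c\|/\epsilon)$. For $s\in V$ with $\|s\|\le\epsilon$, it follows that
$$\langle\lambda_V,c+s-q\rangle\le\varphi(c+s)-\varphi(q)\le L_1\|p\|^{1+\beta}.$$
Maximizing over $s$ gives (8).

(ii) If not, there are $y^j=p^j+q^j\to0$ and $\lambda^j\in\partial h(y^j)$ with $\lambda^j_V\to0$, $p^j/\|p^j\|\to u$, $\lambda_W^j\to v$ and $(u,v)\notin\mathcal O$. Then $v\in W\cap\partial h(0)=P$.

Let $c^j$ be the projection of $q^j$ onto $C$, and let $t_j:=h(y^j)-h_{min}$. Weak sharpness gives $\|q^j-c^j\|\le t_j/\alpha$. The subgradient inequality gives $\langle\lambda^j,y^j-c^j\rangle\ge t_j$. With (2), we obtain for large $j$
$$\langle\lambda_W^j,p^j\rangle\ge(1-\|\lambda_V^j\|/\alpha)\,t_j\ge(1-\|\lambda^j_V\|/\alpha)\,N(p^j).$$
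Thus $\langle v,u\rangle\ge N(u)$, that is, $v\in\partial N(u)$. This contradicts $(u,v)\notin\mathcal O$. □

In the flat case, bending along $e$ is enough.

**Proposition 4.3** *If $h$ is flat and $\bar x$ is a regular point of (1), then $f$ is convex in local coordinates at $\bar x$ that are as smooth as $F$.*

**Proof** Use $A$, $R$, $L$ and $\hat e$ from the proof of Theorem 3.2, and take $\epsilon$ from (3). Let $K:=(L+1)/\epsilon$ and $\Phi(x):=x-K\|x\|^2\hat e$. On a small ball, $(R\circ\Phi)'$ has Lipschitz constant at most $L+1$. By (8) with $L_1=0$, the function
$$\langle\lambda,F(\Phi(x))\rangle=\langle\lambda,Ax\rangle-K\langle\lambda_V,c\rangle\|x\|^2+\langle\lambda_V,R(\Phi(x))\rangle$$
is convex on this ball for every subgradient $\lambda$ of $h$ at a point near $0$. Near the origin, $f\circ\Phi$ is a supremum of such functions plus constants. □

We now come to the main result.

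**Theorem 4.4** *Let $\bar x$ be a regular point of (1), where $C$ is a set of weak sharp minima for $h$. If $h$ is $\beta$–flat, then $f$ is convex in local coordinates of class $C^{1,\beta}$ at $\bar x$.*

**Proof** By Propositions 2.3(i) and 4.3, we may assume that $W\ne\{0\}$. Work in the coordinates of Lemma 3.1. Take $\epsilon$ and $L_1$ from Lemma 4.2(i) at the point $c=G_z(0)e$. Take $U$ and $\sigma$ from Lemma 4.1, and $\delta$ from Lemma 4.2(ii).

Let $\kappa\ge1$ bound each of the following: the norms of $U$, $U'$ and $U''$ on the unit sphere of $W$; the norm and the Lipschitz constant of $G'$ near the origin; and the norms of the subgradients of $h$ near the origin. Define $K$ and then $B$ by
$$\tfrac14K\beta\epsilon=6\kappa^2+3\kappa^2/\delta,\qquad 2B\sigma=8KL_1+\sigma. \tag{9}$$
For $x=(p,z)$, set
$$\chi(x):=\|p\|^{1+\beta}+\|z\|^2,\qquad\Phi_1(x):=p+(1+B\|z\|^2)U(p),$$
$$\Phi(x):=\big(\Phi_1(x),\ z-K\chi(x)e\big).$$
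This map is of class $C^{1,\beta}$, with $\Phi(0)=0$ and $\Phi'(0)=I$. It is $C^\infty$ off $E:=\{p=0\}$. We verify (5) on a small ball. All the constants are now fixed, and only the radius of the ball will be reduced.

Let $p\ne0$ and $w=(a,b)\in W\times Z$. For $\|p\|\le1$ we have
$$\nu:=\|p\|^{\beta-1}\|a\|^2+\|b\|^2\ge\|w\|^2,\qquad \beta\nu\le\chi''(x)[w,w]\le2\nu.$$
Also,
$$\Phi_1''(x)[w,w]=(1+B\|z\|^2)U''(p)[a,a]+4B\langle z,b\rangle U'(p)a+2B\|b\|^2U(p). \tag{10}$$
By the homogeneity of $U$, on a small enough ball
$$\|\Phi_1''(x)[w,w]\|\le2\kappa\nu,\quad\|\Phi'(x)\|\le2,\quad\|\Phi_1(x)\|\le2\|p\|,\quad\|G_z(\Phi(x))e-c\|\le\tfrac\epsilon4. \tag{11}$$

Take any $\lambda\in\partial h(F(\Phi(x)))$. By (6), we may use $\Lambda=\kappa\|\lambda_V\|$ in (5). The left side of (5) is then $T_1+T_2$, where
$$T_1:=\langle\lambda_W,\Phi_1''(x)[w,w]\rangle,$$
$$T_2:=\langle\lambda_V,G_p\Phi_1''(x)[w,w]\rangle-K\chi''(x)[w,w]\,\langle\lambda_V,G_ze\rangle-\kappa\|\lambda_V\|\,\|\Phi'(x)w\|^2,$$
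and the derivatives of $G$ are evaluated at $\Phi(x)$. The $W$–component of $F(\Phi(x))$ is $\Phi_1(x)$. So (8) and (11) give
$$-\langle\lambda_V,G_ze\rangle\ge\tfrac\epsilon4\|\lambda_V\|-4L_1\|p\|^{1+\beta}.$$
Therefore, by (11) and (9),
$$\begin{aligned}T_2&\ge\Big[\big(\tfrac14K\beta\epsilon-2\kappa^2-4\kappa\big)\|\lambda_V\|-8KL_1\|p\|^{1+\beta}\Big]\nu\\&\ge\Big[3\kappa^2\|\lambda_V\|/\delta-8KL_1\|p\|^{1+\beta}\Big]\nu.\end{aligned}\tag{12}$$

Suppose first that $\|\lambda_V\|>\delta$. Since $T_1\ge-2\kappa^2\nu$, we have
$$T_1+T_2\ge(\kappa^2-8KL_1\|p\|^{1+\beta})\,\nu,$$
which is nonnegative on a small ball.

Suppose instead that $\|\lambda_V\|\le\delta$. The vector $\Phi_1(x)$ is a positive multiple of $p$, so Lemma 4.2(ii) shows that (7) holds with $v=\lambda_W$. From (10),
$$T_1\ge\sigma\|p\|^{\beta-1}\|a\|^2+2B\sigma\|p\|^{1+\beta}\|b\|^2-4B\kappa^2\|z\|\,\|p\|^\beta\|a\|\|b\|.$$
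Now $2\|p\|^\beta\|a\|\|b\|\le\|p\|^{\beta-1}\|a\|^2+\|p\|^{1+\beta}\|b\|^2$. Adding (12) and using the choice of $B$, we find
$$\begin{aligned}T_1+T_2\ge{}&\big(\sigma-2B\kappa^2\|z\|-8KL_1\|p\|^{1+\beta}\big)\|p\|^{\beta-1}\|a\|^2\\&+\big(\sigma-2B\kappa^2\|z\|\big)\|p\|^{1+\beta}\|b\|^2 .\end{aligned}$$
This too is nonnegative on a small ball. Lemma 2.4 completes the proof. □

Proposition 2.3 now gives the following.

**Corollary 4.5** *Let $\bar x$ be a regular point of (1), where $C$ is a set of weak sharp minima. If $h$ is semialgebraic, then $f$ is convex in local coordinates of class $C^{1,\beta}$ for some $\beta>0$ depending only on $h$. If $h$ is piecewise linear–quadratic, one can take $\beta=1$.*

**Remark:** When $\beta=1$, the identity $f=(f\circ\Phi)\circ\Phi^{-1}$ is again a local convex composite representation with a Lipschitz Jacobian. This Jacobian is square and nonsingular. So in this case regularity can be exchanged for nonsingularity by changing the outer function.

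## 5 The Best Exponent

In this section we show that flatness cannot be dispensed with. A *symmetry* of $N$ is a linear map $\gamma$ of $W$ with $N\circ\gamma=N$. Under weak sharpness there are only finitely many symmetries if $N$ is polyhedral, since $\gamma^T$ must permute the vertices of $P$. This includes the case $\dim W=1$.

Let $e_1,\dots,e_l$ be a basis of $V$. For $c\in\operatorname{ri}C$, define a quadratic map on $W\times\mathbb R^{2l}$ by
$$F_c(p,z):=c+p+Q(z),\qquad Q(z):=\sum_{i=1}^l z_iz_{l+i}\,e_i .$$
The origin is a regular point for $F_c$, because $N_C(c)=W=\operatorname{im}F_c'(0)$.

**Theorem 5.1** *Suppose that $C$ is a set of weak sharp minima and that $N$ has finitely many symmetries. Let $0<\beta\le1$. If $h\circ F_c$ is convex in local coordinates of class $C^{1,\beta}$ at the origin, then (3) holds at $c$. Consequently, the following are equivalent:*

*(i) $h$ is $\beta$–flat.*

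*(ii) For every $n$, every $F$ with a locally Lipschitz derivative, and every regular point $\bar x$ of (1), the function $h\circ F$ is convex in local coordinates of class $C^{1,\beta}$ at $\bar x$.*

**Proof** By Theorem 4.4, only the first assertion needs proof. We may assume that $V$ and $W$ are nontrivial and that $h_{min}=0$. Let $g:=h\circ F_c\circ\Phi$ be convex, where $\Phi=(\Phi_1,\Phi_2)$ is of class $C^{1,\beta}$. After a linear change of variables, $\Phi'(0)=I$.

Near the origin, the zero set of $h\circ F_c$ is $\{p=0\}$. So the zero set of $g$ is locally a convex $C^1$ manifold with tangent space $\{p=0\}$ at the origin. It must coincide locally with this space. Hence, uniformly for small $z$,
$$\Phi_1(p,z)=A(z)p+O(\|p\|^{1+\beta}),\qquad\Phi_2(p,z)=\phi(z)+O(\|p\|).$$
Here $A$ is continuous with $A(0)=I$, and $\phi$ is a local diffeomorphism with $\phi(0)=0$ and $\phi'(0)=I$.

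On a fixed ball in $V$, the convex function $q\mapsto h(c+p+q)$ lies between $0$ and $O(\|p\|)$. On a smaller ball it therefore has Lipschitz constant $O(\|p\|)$. Since $h$ is also locally Lipschitz, we obtain, uniformly for small $z$,
$$g(p,z)=h\big(c+A(z)p+Q(\phi(z))\big)+O(\|p\|^{1+\beta}). \tag{13}$$

By (13), the directional derivative of $g$ at $(0,z)$ in the direction $(p,0)$ is $N(A(z)p)$. As noted in Section 2, the subdifferential of a convex function is constant on the relative interior of its set of minimizers. Thus $N(A(z)p)=N(p)$, and $A(z)$ is a symmetry of $N$. By continuity and finiteness, $A(z)=I$ for small $z$.

For small $t>0$, let $z^1,\dots,z^{4l}$ be the preimages under $\phi$ of the coordinate vectors of $\mathbb R^{2l}$ multiplied by $\pm t$. Then $Q(\phi(z^j))=0$. Since $\phi'(0)=I$, the convex hull of these points contains a neighborhood $\mathcal Z$ of the origin. For $z\in\mathcal Z$, convexity gives $g(p,z)\le\max_jg(p,z^j)$. By (13), this means that
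$$h\big(c+p+Q(\phi(z))\big)\le h(c+p)+O(\|p\|^{1+\beta}).$$
Finally, $Q(\phi(\mathcal Z))$ is a neighborhood of the origin in $V$, so (3) holds at $c$. □

**Example 5.2** Let $\zeta$ be continuous on $[0,1]$ and positive on $(0,1]$, with $\zeta(0)=0$. Define
$$h(y):=|y_1|+\max_{0\le a\le1}\{a|y_1|-\zeta(a)y_2\},\qquad F(x):=(x_1,\ 1+x_2x_3).$$
Taking $a=0$ and $a=1$ shows that $C=\{0\}\times[0,\infty)$ is a set of weak sharp minima. Here $\dim W=1$, and $F=F_c$ with $c=(0,1)$.

1. Let $\zeta(a)=a^{1+1/\beta}$ with $0<\beta<1$. Near $\operatorname{ri}C$,
$$h(y)=|y_1|+\frac{\beta^\beta}{(1+\beta)^{1+\beta}}\,\frac{|y_1|^{1+\beta}}{y_2^{\beta}} .$$
By Theorems 4.4 and 5.1, $f$ is convex at the origin in coordinates of class $C^{1,\beta}$, and in none with a larger exponent. For rational $\beta$ the function $h$ is semialgebraic, so Corollary 4.5 admits no universal exponent.

2. Let $\zeta(a)=\exp(-1/a)$, and put $\rho(t):=\max_{0\le a\le1}\{a-\zeta(a)/t\}$. For $t,s>0$ we have $h(t,s)=t+t\rho(t/s)$, and $\rho(t)\to0$ as $t\downarrow0$. If (3) held at $c$, then $\rho(t/s)-\rho(t)\le L_0t^\beta$ for some fixed $s<1$ and all small $t$. Summing along a geometric sequence would give $\rho(t)=O(t^\beta)$. But the choice $a=1/\log(t^{-2})$ shows that $\rho(t)\ge1/\log(t^{-2})-t$. Hence $f$ is convex at the origin in no coordinates of class $C^{1,\beta}$, for any $\beta>0$.

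The second problem satisfies every hypothesis of the convergence theorem of [4]. By Corollary 3.3, each power $f^r$ with $r>1$ is convex near the origin in analytic coordinates, so the failure occurs only at $r=1$.

## 6 Strong Uniqueness

The obstruction just found comes from moving along the solution set. It disappears in the setting of Womersley [14], where neither regularity nor $F(\bar x)\in C$ is assumed.

**Theorem 6.1** *Suppose that $f(x)\ge f(\bar x)+\alpha\|x-\bar x\|$ near $\bar x$, for some $\alpha>0$. Then $f$ is convex in local coordinates of class $C^{1,1}$ at $\bar x$.*

**Proof** Let $\bar x=0$ and $P:=F'(0)^T\partial h(F(0))$. Then $N:=\psi_P^*=f'(0;\cdot)\ge\alpha\|\cdot\|$. Apply Lemma 4.1 with $W=\mathbb R^n$ and $\beta=1$.

Consider $x^j\to0$ and $v^j=F'(x^j)^T\lambda^j$ with $\lambda^j\in\partial h(F(x^j))$. Suppose that $x^j/\|x^j\|\to u$ and $v^j\to v$. Then $v\in P$. The subgradient inequality gives
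$$\langle v^j,x^j\rangle\ge f(x^j)-f(0)-O(\|x^j\|^2),$$
so $\langle v,u\rangle\ge N(u)$ and $v\in\partial N(u)$. It follows that $(x/\|x\|,F'(x)^T\lambda)\in\mathcal O$ for all small $x\ne0$ and all $\lambda\in\partial h(F(x))$.

Let $\Lambda>0$ be a common Lipschitz constant for the corresponding maps $F'(\cdot)^T\lambda$ near the origin. Put $\Phi(x):=x+(4\Lambda/\sigma)U(x)$, which is a positive multiple of $x$. On a small ball we have $\|\Phi'\|\le2$, and (7) yields (5) with $E=\{0\}$. □

**Remarks:**

1. By [4, Proposition 3.4], regularity and weak sharpness imply that $f(x)\ge f(\bar x)+\gamma\operatorname{dist}(x\mid F^{-1}(C))$ near $\bar x$, for some $\gamma>0$. So Theorem 6.1 covers every isolated solution satisfying these two assumptions, whether or not $h$ is $\beta$–flat.

2. The class $C^{1,1}$ cannot be improved to $C^2$. Take $f(x)=\max\{x-x^2,\,-x-x^2\}$ and $\Phi(t)=at+bt^2+o(t^2)$ with $a\ne0$. Convexity would force $f(\Phi(t))\ge|at|$. The two signs of $t$ then give $b\ge a^2$ and $-b\ge a^2$, which is impossible.

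## A Appendix

We prove Lemma 4.1 using the logarithmic Laplace transform of $P$, whose conjugate is the entropic barrier of Bubeck and Eldan [3]. Inequality (14) is an elementary counterpart of the ellipsoidal bounds for self–concordant barriers in [11].

**Proof of Lemma 4.1** Let $k:=\dim W$ and
$$b(u):=\log\Big(\frac1{\operatorname{vol}P}\int_P\exp\langle\xi,u\rangle\,d\xi\Big).$$
This function is smooth and convex, with $b(0)=0$. It is coercive because $0\in\operatorname{int}P$. Its gradient $\mu=\mu(u)$ and Hessian $\Sigma=\Sigma(u)$ are the mean and covariance of the probability density $\pi$ proportional to $\exp\langle\cdot,u\rangle$ on $P$. In particular, $\mu\in P$ and $\Sigma$ is positive definite.

Let $v\in\partial N(u)$, so that $v$ maximizes $\langle\cdot,u\rangle$ over $P$. The map $\xi\mapsto(v+\xi)/2$ sends $P$ into itself and does not decrease $\pi$. A change of variables and Jensen's inequality give
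$$\Sigma[w,w]\ge2^{-k}\int_P\big\langle\tfrac12(v+\xi)-\mu,\,w\big\rangle^2\pi(\xi)\,d\xi\ge2^{-k-2}\langle v-\mu,w\rangle^2 . \tag{14}$$

Put $T:=2^{k+4}$, and let $M$ be the gauge of $\{u\mid b(u)\le T\}$. If $M(u)=1$, convexity of $b$ gives
$$\langle v,u\rangle\ge\langle\mu,u\rangle\ge b(u)-b(0)=T. \tag{15}$$
By the implicit function theorem, $M$ is smooth off the origin.

Still with $M(u)=1$, write $a\in W$ as $a=su+w$ with $\langle\mu,w\rangle=0$. Differentiating the identity $b(p/M(p))=T$, and using $M''(u)u=0$, gives
$$M'(u)a=s,\qquad\tau:=M''(u)[a,a]=\frac{\Sigma[w,w]}{\langle\mu,u\rangle}.$$
By (14) and (15),
$$\langle v,w\rangle^2\le2^{k+2}\langle\mu,u\rangle\,\tau\le\tfrac14\langle v,u\rangle^2\tau .$$
Direct differentiation shows that
$$U''(u)[a,a]=\beta\big((1+\beta)s^2+\tau\big)u+2\beta s\,w.$$
Therefore
$$\langle v,U''(u)[a,a]\rangle\ge\beta\langle v,u\rangle\big(s^2+\tau-|s|\sqrt\tau\big)\ge\tfrac\beta2\langle v,u\rangle(s^2+\tau),$$
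which is positive for $a\ne0$. Also $\langle v,U(u)\rangle=\langle v,u\rangle>0$.

By homogeneity, both strict inequalities hold on the compact set $\{(u,v)\mid\|u\|=1,\ v\in\partial N(u)\}$. By continuity, they hold with a uniform margin $\sigma>0$, for $\|a\|=1$, on an open set $\mathcal O$ containing it. Rescaling gives (7). □

## References

[1] J. Bochnak, M. Coste and M.–F. Roy. *Real Algebraic Geometry.* Springer–Verlag, Berlin, 1998.

[2] N. Boumal, C. Criscitiello and Q. Rebjock. Smooth, globally Polyak–Łojasiewicz functions are nonlinear least–squares. arXiv:2604.07972, 2026.

[3] S. Bubeck and R. Eldan. The entropic barrier: exponential families, log–concave geometry, and self–concordance. *Mathematics of Operations Research*, 44:264–276, 2019.

[4] J.V. Burke and M.C. Ferris. A Gauss–Newton method for convex composite optimization. Computer Sciences Technical Report 1176, University of Wisconsin, Madison, 1993. Revised version in *Mathematical Programming*, 71:179–194, 1995. Numbering refers to the report.

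[5] I. Fatkhullin, N. He and Y. Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108, 2024.

[6] J. Guddat, H.Th. Jongen and J. Rückmann. On stability and stationary points in nonlinear optimization. *Journal of the Australian Mathematical Society, Series B*, 28:36–56, 1986.

[7] H.Th. Jongen and D. Pallaschke. On linearization and continuous selections of functions. *Optimization*, 19:343–353, 1988.

[8] A.S. Lewis, A. Nicolae and T. Tian. Local geometry of feasible regions via smooth paths. arXiv:2408.06984, 2024.

[9] C. Li and K.F. Ng. Majorizing functions and convergence of the Gauss–Newton method for convex composite optimization. *SIAM Journal on Optimization*, 18:613–642, 2007.

[10] C. Li and X. Wang. On convergence of the Gauss–Newton method for convex composite optimization. *Mathematical Programming*, 91:349–356, 2002.

[11] Yu. Nesterov and A. Nemirovskii. *Interior–Point Polynomial Algorithms in Convex Programming.* SIAM, Philadelphia, 1994.

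[12] S.M. Robinson. Local structure of feasible sets in nonlinear programming, Part II: Nondegeneracy. *Mathematical Programming Study*, 22:217–230, 1984.

[13] R.T. Rockafellar. *Convex Analysis.* Princeton University Press, Princeton, NJ, 1970.

[14] R.S. Womersley. Local properties of algorithms for minimizing nonsmooth composite functions. *Mathematical Programming*, 32:69–89, 1985.
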